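\documentclass{article}

\usepackage{fullpage,times,hyperref}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\def\wh{\widehat}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\P{\mathcal{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\one{\mathbf{1}}
\def\rec{\mathsf{R}}
\def\eps{\epsilon}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\en}{En}

\title{Sparse Reconstruction under Restricted Isometry Is Hard\\
Just Beyond the $\ell_1$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compressed sensing, and the reductions for multi-label prediction built on it,
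need an algorithm that recovers a $k$-sparse vector $y$ from $Ay$ whenever $A$
is a restricted isometry.
The measurements determine $y$ for any isometry constant $\delta_{2k}<1$, and
$\ell_1$-minimization finds it if $\delta_{2k}<1/\sqrt2\approx0.7071$.
We show that little more can be done efficiently.
Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm
recovers $y$ for all matrices with $\delta_{2k}\le0.7446$.
This holds even if $y$ is binary, the measurements are exact, and the output
need only have constant correlation with $y$.
More generally, $\ell_1$-minimization is known to succeed when the condition
number of $A^\top A$ on $tk$-sparse vectors is below $(\sqrt t+\sqrt{t-1})^2$.
For every integer $t\ge2$, we prove hardness once this value is exceeded by more
than one.
As consequences, we show under the same hypothesis that the output sparsity of
efficient sparse regression must grow linearly with the condition number, and
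that a nearly perfect restricted isometry cannot be efficiently distinguished
from a matrix with $k$ dependent columns.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Imagine tagging documents with keywords from a vocabulary of size $d$, where
only $k\ll d$ keywords apply to any one document.
Hsu, Kakade, Langford and Zhang~\cite{hklz09} showed that about $k\log d$
predictors are enough for this task.
One compresses each label vector $y\in\{0,1\}^d$ with a matrix
$A\in\R^{m\times d}$, learns to predict $Ay$, and passes the prediction to a
sparse reconstruction algorithm.
Their regret bound applies to any family of matrices that has a \emph{valid
reconstruction algorithm}, and their main examples are families defined by the
restricted isometry property (RIP).
This leads to a question that is equally basic for compressed sensing as a
whole: for which families of restricted isometries is efficient reconstruction
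possible?

\noindent {\bf Information versus computation.}
Suppose $A$ preserves the squared length of every $2k$-sparse vector up to a
factor $1\pm\delta$.
For any $\delta<1$, exhaustive search recovers a $k$-sparse $y$ from $Ay$, and
it is stable under noise.
Guarantees for efficient algorithms all ask for a smaller $\delta$.
The best one, due to Cai and Zhang~\cite{cz14}, is that $\ell_1$-minimization
succeeds for $\delta<1/\sqrt2$.
That constant is sharp for $\ell_1$-minimization~\cite{dg09,cz14}, but
counterexamples for one method do not constrain the others.
It has remained possible that some efficient algorithm works for every
$\delta<1$.

\noindent {\bf Our contributions.}
We rule this out under the randomized Exponential Time Hypothesis (ETH), a
standard worst-case assumption about 3-SAT, and we locate the onset of hardness
within a narrow window.
Our results are:
\begin{enumerate}
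\item Hardness of sparse reconstruction under RIP, at a restricted condition
  number that exceeds the $\ell_1$ threshold by any constant larger than one.
  This holds at every order $tk$ with $t\ge2$ an integer
  (Theorem~\ref{thm:main}).
\item A lower bound of $(\kappa-3)k/4$ on the output sparsity of efficient
  sparse regression at condition numbers $\kappa=7,11,15,\ldots$
  (Corollary~\ref{cor:regression}).
\item Hardness of certifying RIP with the largest possible gap in the isometry
  constant (Theorem~\ref{thm:certify}).
\end{enumerate}

The construction starts from the union of the standard and Fourier bases on a
vector space over $\F_p$.
The indicator of a subspace is sparse in both bases, so each subspace gives a
linear dependence among the basis vectors.
We switch off the interaction between most of these vectors, in such a way that
exactly one subspace of the right size survives.
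That subspace encodes a satisfying assignment of a given formula.
The main difficulty is to show that no other sparse dependence survives even
approximately, and for this we use Freiman's theorem.
One further measurement then turns the surviving dependence into the signal to
be recovered.

\noindent {\bf Prior work.}
Cand\`es and Tao~\cite{ct05} introduced RIP.
A long sequence of improvements to the admissible constant, including
\cite{candes08}, culminated in~\cite{cz14}.
Greedy methods such as CoSaMP~\cite{nt09} and OMP~\cite{zhang11} have
guarantees with smaller constants.

Sparse approximation with an arbitrary matrix is NP-hard~\cite{natarajan95}.
It stays hard when extra nonzero entries are allowed~\cite{fkt15}, and for
dictionaries of coherence $k^{-1+\eps}$~\cite{civril17}.
Hardness of sparse prediction has also been proved for designs with small
restricted eigenvalues~\cite{zwj14,gvv24}.
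These results do not provide instances with a bounded condition number on
sparse vectors, and we know of no earlier worst-case hardness result for exact
reconstruction with a fixed $\delta_{2k}<1$.

The papers \cite{kkmr24,bdt24} derive hardness of sparse regression from the
conjectured average-case hardness of detecting a sparse negative spike in a
covariance matrix.
Our construction can be viewed as a worst-case counterpart, with a spike of the
largest possible strength.
Axiotis and Sviridenko~\cite{as21} achieved output sparsity $O(\kappa k)$ and
conjectured that the linear dependence on $\kappa$ is necessary.
Lin, Mirrokni and Woodruff~\cite{lmw26} excluded $O(\kappa^{1-\eps}k)$ under a
form of the Small-Set Expansion Hypothesis.

Checking whether a given matrix has RIP is a different problem from using that
promise.
It is NP-hard to do exactly~\cite{bdms13,tp14} or within a certain
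gap~\cite{weed18}.
Larger gaps are known under the Small-Set Expansion~\cite{nw14} and planted
clique~\cite{kz14,wbp16} hypotheses.

We borrow several ideas.
The role of subgroups for the standard and Fourier bases goes back to Donoho and
Stark~\cite{ds89}.
Packing $\Theta(\log n)$ variables into one color is a standard step in slightly
superexponential lower bounds~\cite{lms18,cygan17}.
We also use the isolation lemma~\cite{mvv87} and two theorems of additive
combinatorics, which are stated where they are needed.

\section{Preliminaries}
\label{sec:preliminaries}

We call a vector \emph{$s$-sparse} when at most $s$ of its entries are nonzero.
A matrix $A$ is \emph{$(s,\delta)$-RIP} if
$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$ for every $s$-sparse
$u$.
Its \emph{restricted condition number} $\kappa_s(A)$ is the ratio of the largest
to the smallest value of $\|Au\|_2^2$ over $s$-sparse unit vectors.
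Up to rescaling $A$, being $(s,\delta)$-RIP is the same as having
$\kappa_s(A)\le(1+\delta)/(1-\delta)$.
The \emph{coherence} $\mu(A)$ is the largest absolute cosine of the angle
between two distinct columns.

We write $\|\cdot\|$ for the operator norm, $F_{T,T'}$ for the submatrix of $F$
with rows $T$ and columns $T'$, $\one$ for the all-ones vector, and $\circ$ for
the entrywise product.

Inputs to algorithms are rational.
An algorithm is \emph{efficient} if it runs in time $L^{o(\log\log L)}$ on
inputs of bit length $L$; this includes polynomial time.
Algorithms may be randomized.
The \emph{randomized ETH}~\cite{ip01} asserts that, for some $c>0$, no
bounded-error randomized algorithm decides 3-SAT on $n$ variables in time
$O(2^{cn})$.

\section{Reconstruction and Its Limits}
\label{sec:limits}

\subsection{The $\ell_1$ Threshold}

Throughout, $t\ge2$ is a fixed integer, and
\[
\sigma_t=\sqrt{1-1/t},\qquad
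\kappa^*_t=\frac{1+\sigma_t}{1-\sigma_t}=\bigl(\sqrt t+\sqrt{t-1}\bigr)^2 .
\]
Note that $4t-3<\kappa_t^*<4t-2$.

\begin{theorem}[Cai and Zhang~\cite{cz14}] \label{thm:cz}
If $A$ is $(tk,\delta)$-RIP with $\delta<\sigma_t$, then every $k$-sparse $y$ is
the unique minimizer of $\|u\|_1$ subject to $Au=Ay$.
\end{theorem}

Linear programming therefore reconstructs $y$ whenever
$\kappa_{tk}(A)<\kappa_t^*$.

\subsection{Hardness Beyond the Threshold}

A valid reconstruction algorithm in the sense of~\cite{hklz09} has error bounded
in terms of the measurement error and the distance of $y$ from being $k$-sparse.
When both are zero, it must return $y$ itself.
Our lower bound applies to a much weaker requirement.

\begin{definition}
Let $0<\gamma\le1$.
An algorithm $\rec$ is a \emph{$\gamma$-weak reconstruction algorithm} for a
family of matrices $(\A_k:k\ge1)$ if the following holds for every $k$, every
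$A\in\A_k$, and every $y\in\{0,1\}^d$ with exactly $k$ ones.
With probability at least $1/2$, the output $\wh y=\rec(k,A,Ay)$ is nonzero and
\[
\wh y^\top y\ \ge\ \gamma\,\|\wh y\|_2\,\|y\|_2 .
\]
\end{definition}

The output need not be sparse.
For example, any method that lists $k$ labels with precision at least $\gamma$
is a $\gamma$-weak reconstruction algorithm.

\begin{theorem}[Hardness of Reconstruction] \label{thm:main}
Assume the randomized ETH.
Fix an integer $t\ge2$, a number $\gamma\in(0,1]$, and $\delta<1$ such that
\[
\frac{1+\delta}{1-\delta}>\kappa_t^*+1,
\qquad\text{that is,}\qquad
\delta>\frac{1+\sigma_t}{3-\sigma_t}.
\]
Then there is no efficient $\gamma$-weak reconstruction algorithm for the family
of $(tk,\delta)$-RIP matrices.
This remains true if the family is restricted to matrices with $d=\Theta(k^2)$
columns and either one of the following properties:
\begin{itemize}
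\item[(a)] the columns have equal length and $\mu(A)\le2/k$;
\item[(b)] the number of rows is $m=O(k\log d)$.
\end{itemize}
\end{theorem}

Proofs appear in Section~\ref{sec:proofs}.
The table compares the two thresholds.
\begin{center}
\begin{tabular}{l|cccc}
order of RIP & $2k$ & $3k$ & $4k$ & $8k$ \\ \hline
$\ell_1$-minimization succeeds at $\delta=$ & $0.7071$ & $0.8164$ & $0.8660$ & $0.9354$ \\
reconstruction is hard at $\delta=$ & $0.7446$ & $0.8320$ & $0.8745$ & $0.9375$
\end{tabular}
\end{center}

Three comments clarify the scope of the theorem.
\begin{enumerate}
\item We do not settle the range of condition numbers between $\kappa_t^*$ and
$\kappa_t^*+1$.

\item The matrix is part of the input, as it is in~\cite{hklz09}.
The theorem limits guarantees that rest on RIP constants alone.
It does not apply to a matrix drawn from a favorable distribution.

\item An assumption such as ETH is to be expected for (a), because those
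instances can be solved in time $d^{O(\log d)}$.
Indeed, with unit columns, $(A^\top Ay)_i-y_i$ is a sum over $\supp(y)$ of terms
of magnitude at most $2/k$.
By Hoeffding's inequality, some sample of $O(\log d)$ elements of $\supp(y)$
estimates all $d$ sums to within $1/4$, and one can try every sample.
For comparison, OMP is valid when $\mu(A)\le0.1/k$~\cite{hklz09}.
\end{enumerate}

\subsection{Sparse Regression and Certification}

The sufficient condition for validity given in~\cite{hklz09} is that the
algorithm fits the measurements nearly as well as any $k$-sparse vector, using
some larger number $f(k)$ of nonzero entries.
Theorem~\ref{thm:main} bounds $f(k)$ from below.

\begin{corollary} \label{cor:regression}
Assume the randomized ETH.
Let $\kappa=4t-1$ and $f(k)=(t-1)k=(\kappa-3)k/4$.
No efficient algorithm, given $k$, a matrix $A$ with
$\kappa_{k+f(k)}(A)\le\kappa$, and $h=Ay$ for a $k$-sparse $y$, can be
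guaranteed to return with probability $1/2$ an $f(k)$-sparse $\wh y$ satisfying
$\|A\wh y-h\|_2^2\le\|h\|_2^2/(2\kappa)$.
\end{corollary}

This proves the conjecture of~\cite{as21} under the randomized ETH, already for
least squares with an exact solution.
For such instances the constant $1/4$ is sharp, since Theorem~\ref{thm:cz}
solves the same problem when $\kappa=4t-3$.

The construction also gives the following.

\begin{theorem} \label{thm:certify}
Assume the randomized ETH, and fix $t\ge2$ and $\eps\in(0,1)$.
No efficient algorithm distinguishes, with bounded error, matrices that are
$(tk,\eps)$-RIP from matrices in which some $k$ columns sum to zero.
\end{theorem}

\section{The Reduction}
\label{sec:reduction}

Fix a prime $p\ge5$, which will be a large constant, and write $\F=\F_p$.
Let $\Phi$ be a 3-CNF formula on $n$ variables, with $n$ large.
We turn $\Phi$ into $2^{o(n)}$ reconstruction problems, each of size
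$2^{O(n/\log n)}$.
Algorithm~\ref{alg:reduction} summarizes the procedure.

\subsection{Assignments as Subspaces}
\label{subsec:assignments}

Let $g=\lfloor\frac14\log_2n\rfloor$ and $N=\lceil n/g\rceil$.
After adding unused variables, we index the variables by $[N]\times[g]$.
We call the elements of $[N]$ \emph{groups} and the elements of $\K=\{0,1\}^g$
\emph{colors}.
There are $K=2^g\le N$ colors, and an assignment is a map $\varphi:[N]\to\K$.
Give each variable an independent uniform weight $w(q,j)\in[2Ng]$.
The weight of an assignment is the total weight of its true variables.

Consider the following arrays $\tau:[N]^a\to\mathbb Z$, each with $a=1$ or
$a=3$:
\begin{itemize}
\item the constant array $\tau(q)=1$;
\item for each $j\in[g]$, the array $\tau(q)=w(q,j)$;
\item for each choice of three positions $j_1,j_2,j_3\in[g]$ and three signs,
the array $\tau(q_1,q_2,q_3)\in\{0,1\}$ that indicates whether $\Phi$ contains
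the clause on $(q_1,j_1),(q_2,j_2),(q_3,j_3)$ with those signs.
\end{itemize}
The \emph{profile} of $\varphi$ is the list of all the numbers
\[
\pi_\tau(c)=\sum_{q\in[N]^a:\ \varphi(q_i)=c_i\text{ for all }i}\tau(q),
\qquad c\in\K^a .
\]
It has $O(g^3K^3)$ entries, each in $\{0,\ldots,n^3\}$, and it determines the
weight of $\varphi$.
Moreover, $\varphi$ satisfies $\Phi$ exactly when $\pi_\tau(c)=0$ for every
clause array $\tau$ and every $c$ that falsifies all three of its literals.

A \emph{candidate} is any list $\pi$ of this shape, with entries in
$\{0,\ldots,n^3\}$, that has these zeros.
There are $2^{O(n^{3/4}\log^4n)}$ candidates.
If $\Phi$ is unsatisfiable, no candidate is the profile of an assignment.
If $\Phi$ is satisfiable, the isolation lemma~\cite{mvv87} says that with
probability at least $1/2$ it has a unique satisfying assignment of minimum
weight.
In that case \emph{some candidate is the profile of exactly one assignment}.

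Let $M=N+K$, and index the coordinates of $\F^M$ by $[N]\sqcup\K$.
For a partition $\P$ of this index set, let $C_\P\subseteq\F^M$ be the subspace
of vectors that are constant on each block.
Its dimension is the number of blocks.
An assignment $\varphi$ corresponds to the partition with the $K$ blocks
$\{c\}\cup\varphi^{-1}(c)$, and we write $C_\varphi$ for its subspace.

Fix a candidate $\pi$.
Read the entries of $z_1,z_2,z_3\in\F^M$ as integers in $\{0,\ldots,p-1\}$.
We say that the triple $(z_1,z_2,z_3)$ \emph{passes} if, for every array $\tau$,
\begin{equation} \label{eq:test}
\sum_{q\in[N]^a}\tau(q)\prod_{i=1}^a z_i(q_i)
\ =\ \sum_{c\in\K^a}\pi_\tau(c)\prod_{i=1}^a z_i(c_i)
\qquad\text{over the integers.}
\end{equation}

\subsection{Compression Functions}
\label{subsec:compression}

Let $\Gamma=(\F^M)^5$, with elements $z=(z_1,\ldots,z_5)$.
On both $\F^M$ and $\Gamma$, the brackets $\langle\cdot,\cdot\rangle$ denote the
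standard $\F$-valued dot product, and $\perp$ refers to it.
Define
\[
\Omega'=\bigl\{z\in\Gamma:\ \langle z_i,z_l\rangle=0
\text{ for all } i\in\{1,2,3\},\ l\in\{4,5\}\bigr\}.
\]
Let $\Omega$ consist of those $z\in\Omega'$ for which $(z_1,z_2,z_3)$ passes and
\begin{equation} \label{eq:algebra}
\langle\one,z_4\rangle=0,\qquad \langle z_1\circ z_2,z_4\rangle=0 .
\end{equation}
For a subspace $C\subseteq\F^M$, put $X(C)=C^3\times(C^\perp)^2$, where the
powers are Cartesian.
Then $X(C)^\perp=(C^\perp)^3\times C^2$, and
\begin{equation} \label{eq:sizes}
|X(C)|=p^{2M+\dim C},\qquad |X(C)^\perp|=p^{3M-\dim C}.
\end{equation}
The uneven split into three and two factors makes these sizes depend on
$\dim C$.
This is what allows a sparsity constraint to force $\dim C=K$.
Set
\[
k_0=p^{2M+K},\qquad k_1=p^{3M-K},\qquad D=k_1/k_0,\qquad k=2k_1 .
\]
Thus $D$ is an integer and $k_0k_1=|\Gamma|$.

Our matrix has \emph{left columns}, indexed by $\Gamma\times[D]$, and
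\emph{right columns}, indexed by $\Gamma$.
Their total number $d=k_1^2+k_0k_1$ lies between $k^2/4$ and $k^2/2$.
Define $\chi:\F\to\R$ by $\chi(0)=1$ and $\chi(s)=-1/(p-1)$ for $s\ne0$.
Let $B$ be the symmetric $d\times d$ matrix whose entry between a left column
$(z,b)$ and a right column $z'$ is
\[
\frac{2}{k}\,\chi(\langle z,z'\rangle)
\qquad\text{if } z\in\Omega \text{ and } z'\in\Omega',
\]
and whose other entries are zero.

To bound the norm of $B$, consider the unitary Fourier matrices and their
average,
\[
F_\lambda(z,z')=|\Gamma|^{-1/2}e^{2\pi\mathrm i\lambda\langle z,z'\rangle/p}
\quad(\lambda\in\F\setminus\{0\}),
\qquad
\bar F=\frac1{p-1}\sum_{\lambda\ne0}F_\lambda .
\]
Then $\bar F(z,z')=|\Gamma|^{-1/2}\chi(\langle z,z'\rangle)$ and
$\|\bar F\|\le1$.
Since $D|\Gamma|=(k/2)^2$, the off-diagonal block of $B$ is obtained from
$\bar F_{\Omega,\Omega'}$ by repeating each row $D$ times, dividing by
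$\sqrt D$, and padding with zeros.
Hence $\|B\|\le1$, and $I-B$ is positive semidefinite.

Any rational positive semidefinite matrix can be factored as $A_0^\top A_0$,
with $A_0$ rational, in polynomial time.
Indeed, Gaussian elimination writes it as a nonnegative rational combination of
rational matrices $vv^\top$.
Each coefficient $a/b=ab/b^2$ is then split into $O(\log(2+ab))$ rational
squares using the binary expansion of $ab$.
In this way we find a rational matrix $A_0$ and a rational vector $r$ with
$A_0^\top A_0=I-B$ and $\|r\|_2^2=1/(tk)$.
The instance associated with $\pi$ is
\begin{equation} \label{eq:instance}
A=\begin{bmatrix}A_0\\ r\one^\top\end{bmatrix},\qquad
h=\begin{bmatrix}0\\ kr\end{bmatrix},\qquad\text{so that}\qquad
A^\top A=I-B+\frac{\one\one^\top}{tk}.
\end{equation}

\subsection{Reading Off an Assignment}

The \emph{tag} of a left column $(z,b)$ is $z_1$, and the tag of a right column
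$z'$ is $z'_4$.
A list of tags induces a partition of $[N]\sqcup\K$, in which two coordinates
share a block if every tag takes equal values on them.

\begin{algorithm}[H]
\caption{Deciding 3-SAT with a $\gamma$-weak reconstruction algorithm $\rec$}
\label{alg:reduction}
\begin{algorithmic}
  \STATE draw the weights $w$
  \FOR{each candidate $\pi$}
    \STATE form $(A,h)$ as in \eqref{eq:instance}, and rescale or compress it as
    in Section~\ref{subsec:proof-main}
    \STATE $\wh y\gets\rec(k,A,h)$
    \quad (skip this candidate if $\rec$ exceeds its time bound)
    \STATE $J\gets$ the indices of the $\lceil4k/\gamma^2\rceil$ entries of
    $\wh y$ that are largest in magnitude
    \FOR{$\lceil2(20/\gamma^4)^{2g+1}\rceil$ trials}
      \STATE draw $2g+1$ columns from $J$, independently and uniformly
      \STATE if their tags induce the partition of a satisfying assignment,
      accept
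    \ENDFOR
  \ENDFOR
  \STATE reject
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

In this section, $\pi$ is a candidate that is the profile of at most one
assignment.
If there is such an assignment $\varphi$, let $X=X(C_\varphi)$ and $X'=X^\perp$.
Otherwise let $X=X'=\emptyset$.
Let $y\in\{0,1\}^d$ be the indicator of the left columns $X\times[D]$ together
with the right columns $X'$.
When $\varphi$ exists, $y$ has $k/2$ ones on each side.

\subsection{Restricted Fourier Matrices}

The heart of the argument is that, among sets of the relevant sizes, the Fourier
transform links $X$ to $X'$ and has almost no other effect between $\Omega$ and
$\Omega'$.

\begin{theorem} \label{thm:fourier}
For all $\Lambda\ge1$ and $\eps>0$ there is $p_0=p_0(\Lambda,\eps)$ such that
the following holds when $p\ge p_0$.
Let $T\subseteq\Omega$ and $T'\subseteq\Omega'$ satisfy $|T|\le\Lambda k_0$ and
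$|T'|\le\Lambda k_1$.
If $T\cap X=\emptyset$ or $T'\cap X'=\emptyset$, then
$\|\bar F_{T,T'}\|\le\eps$.
\end{theorem}

It is essential here that $p_0$ does not depend on $n$.

\subsection{Restricted Isometry}

For $u\in\R^d$, let $\alpha(u)$ be the sum of its entries on the left columns
$X\times[D]$, and let $\alpha'(u)$ be the sum on the right columns $X'$.

\begin{theorem} \label{thm:rip}
For all $t\ge2$ and $\eps\in(0,1)$ there is $p_1=p_1(t,\eps)$ such that the
following holds when $p\ge p_1$.
We have $A_0y=0$, and $Ay=h$ if $y\neq0$.
Every $tk$-sparse $u$ satisfies
\begin{equation} \label{eq:spike}
\Bigl|u^\top Bu-\frac4k\,\alpha(u)\alpha'(u)\Bigr|\ \le\ \eps\|u\|_2^2
\end{equation}
and
\begin{equation} \label{eq:rip}
(1-\sigma_t-\eps)\|u\|_2^2\ \le\ \|Au\|_2^2\ \le\ (2+\eps)\|u\|_2^2 .
\end{equation}
\end{theorem}

The threshold in Theorem~\ref{thm:main} comes from the identity
$2/(1-\sigma_t)=\kappa_t^*+1$.

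\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof-main}

We use Theorem~\ref{thm:rip}, which is proved in
Section~\ref{subsec:proof-rip}.
Choose $0<\eps<1-\sigma_t$ so small that
\begin{equation} \label{eq:slack}
\frac{(2+\eps)(1+\eps)}{(1-\sigma_t-\eps)(1-\eps)}<\frac{1+\delta}{1-\delta},
\end{equation}
and fix a prime $p\ge\max\{p_1(t,\eps),8/\gamma^2\}$.
Suppose that $\rec$ is an efficient $\gamma$-weak reconstruction algorithm for
the family in (a) or the family in (b).
Algorithm~\ref{alg:reduction} never accepts an unsatisfiable formula.
So let $\Phi$ be satisfiable.
With probability at least $1/2$, some candidate $\pi$ is the profile of exactly
one assignment $\varphi$.
Consider the iteration for this $\pi$, in which $Ay=h$.

\noindent {\bf The promise.}
The diagonal entries of $A^\top A$ all equal $1+1/(tk)$, and its other entries
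have magnitude at most $2/k$.
Thus the columns have equal length and $\mu(A)\le2/k$.
By \eqref{eq:rip} and \eqref{eq:slack}, multiplying $A$ and $h$ by a rational
constant that depends only on $t,\delta,\eps$ makes $A$ a $(tk,\delta)$-RIP
matrix.
This is the instance used for (a).

For (b), we also multiply $A$ and $h$ on the left by a matrix $R$ with $m$ rows
and independent uniform entries $\pm1/\sqrt m$, where $m$ is a perfect square.
Such a matrix preserves all squared lengths in a fixed $s$-dimensional subspace
up to a factor $1\pm\eps$, except with probability $e^{C_\eps s-c_\eps m}$
\cite{achlioptas03,bddw08}.
Apply this to the span of each set of $tk$ columns of $A$.
By a union bound, $m=O(k\log d)$ rows suffice for all these subspaces with
probability at least $1/2$.
By \eqref{eq:slack}, the rescaled matrix is then $(tk,\delta)$-RIP.

In either case the promise holds, so with probability at least $1/2$ the output
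$\wh y$ is nonzero and $\wh y^\top y\ge\gamma\sqrt k\,\|\wh y\|_2$.

\noindent {\bf Recovering the assignment.}
Let $S=\supp(y)$.
Entries of $\wh y$ outside $J$ have magnitude at most
$\gamma\|\wh y\|_2/(2\sqrt k)$.
Hence
\[
\gamma\sqrt k\,\|\wh y\|_2\ \le\ \wh y^\top y\ \le\
\sqrt{|S\cap J|}\,\|\wh y\|_2+\frac\gamma2\sqrt k\,\|\wh y\|_2 ,
\]
which gives $|S\cap J|\ge\gamma^2k/4$.
Since $|J|\le5k/\gamma^2$, all $2g+1$ columns drawn in a trial lie in $S$ with
probability at least $(\gamma^4/20)^{2g+1}$.
Condition on this event.
The columns are then independent and uniform in $S\cap J$, and their tags lie in
$C_\varphi$.

The tag of a uniform column of $S$ is uniform in $C_\varphi$, so it takes equal
values on two given blocks with probability $1/p$.
For a uniform column of $S\cap J$, this probability is at most
$4/(\gamma^2p)\le1/2$.
The tags therefore separate all pairs of blocks, except with probability
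$K^22^{-(2g+1)}=1/2$.
When they do, they induce the partition of $\varphi$.
So some trial succeeds with probability at least $1-1/e$.
Overall, the algorithm accepts with probability bounded below by an absolute
constant, which repetition raises to $2/3$.

\noindent {\bf Running time.}
There are $2^{o(n)}$ candidates and $n^{O(1)}$ trials for each.
Each instance is built in time $d^{O(1)}=2^{O(n/\log n)}$.
On an input of this length, $\rec$ takes time
$2^{O(n/\log n)\cdot o(\log n)}=2^{o(n)}$.
This contradicts the randomized ETH. \qed

\subsection{Proofs of Corollary~\ref{cor:regression} and
Theorem~\ref{thm:certify}}

For the corollary, let $y\ne0$.
Both $y$ and $\wh y-y$ are $tk$-sparse, so
\[
\frac{\|\wh y-y\|_2^2}{\|y\|_2^2}\ \le\
\kappa\,\frac{\|A\wh y-h\|_2^2}{\|h\|_2^2}\ \le\ \frac12 .
\]
The angle between $\wh y$ and $y$ is thus at most $45^\circ$.
Since $\kappa=4t-1>\kappa_t^*+1$, this contradicts Theorem~\ref{thm:main} with
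$\gamma=1/\sqrt2$.

For Theorem~\ref{thm:certify}, take $p\ge p_1(t,\eps)$ and run the distinguisher
on $A_0$ for every candidate, reducing its error to $2^{-n}$ by repetition.
If $\Phi$ is unsatisfiable, then $X=X'=\emptyset$ for every candidate, and
\eqref{eq:spike} shows that every $A_0$ is $(tk,\eps)$-RIP.
If $\Phi$ is satisfiable, then with probability at least $1/2$ some candidate has
$A_0y=0$ for a binary $y$ with $k$ ones.
This decides 3-SAT in randomized time $2^{o(n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:fourier}}

The \emph{additive energy} $\en(T)$ of a finite set $T$ in an abelian group is
the number of solutions of $a-b=a'-b'$ in $T$.
We use three standard results.
\begin{itemize}
\item \emph{Schwartz--Zippel}~\cite{schwartz80}.
A nonzero polynomial of degree at most $3$ over a field vanishes on at most a
$3/L$ fraction of a box $S_1\times\cdots\times S_r$ whose sides all have at least
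$L$ elements.

\item \emph{Balog--Szemer\'edi--Gowers}~\cite{bs94,gowers98,tv06}.
If $\en(S)\ge\eta|S|^3$, then some $S'\subseteq S$ has $|S'|\ge c|S|$ and
$|S'+S'|\le C|S'|$, where $c,C>0$ depend only on $\eta$.

\item \emph{Freiman's theorem in abelian groups} (Green and Ruzsa~\cite{gr07}).
If $|S'+S'|\le C|S'|$, then $S'$ lies in a coset progression
\[
\{v_0+n_1v_1+\cdots+n_rv_r+v:\ 0\le n_i<L_i,\ v\in V\}
\]
of size at most $C_1|S'|$, with $r\le C_2$.
Here $V$ is a subgroup, all the displayed sums are distinct, and $C_1,C_2$
depend only on $C$, not on the group.
\end{itemize}

We need four lemmas.
In what follows, $F$ stands for any one of the matrices $F_\lambda$.

\begin{lemma} \label{lem:norms}
For all $T,T'\subseteq\Gamma$,
\[
\|F_{T,T'}\|^2\le\frac{|T||T'|}{|\Gamma|}
\qquad\text{and}\qquad
\|F_{T,T'}\|^8\le\en(T)\Bigl(\frac{|T'|}{|\Gamma|}\Bigr)^3 .
\]
If $W,W'$ are subspaces and $(W')^\perp\not\subseteq W$, then
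$\|F_{W,W'}\|^2\le1/p$.
\end{lemma}
\begin{proof}
The first bound is the squared Frobenius norm.
For the others, note that the $(z,\tilde z)$ entry of $F_{T,T'}F_{T,T'}^*$ is
$\psi(z-\tilde z)$, where
\[
\psi(v)=|\Gamma|^{-1}\sum_{z'\in T'}e^{2\pi\mathrm i\lambda\langle v,z'\rangle/p}.
\]
With $\beta=|T'|/|\Gamma|$, we have $|\psi|\le\beta$ and
$\sum_v|\psi(v)|^2=\beta$.
Let $\nu(v)$ count the ways to write $v$ as a difference of two elements of $T$.
By Cauchy--Schwarz,
\[
\|F_{T,T'}\|^4\ \le\ \sum_v\nu(v)|\psi(v)|^2
\ \le\ \en(T)^{1/2}\Bigl(\sum_v|\psi(v)|^4\Bigr)^{1/2}
\ \le\ \en(T)^{1/2}\beta^{3/2}.
\]
If $T'=W'$ is a subspace, then $\psi$ is the indicator of $(W')^\perp$ divided
by $|(W')^\perp|$.
So $F_{W,W'}F_{W,W'}^*$ is block diagonal with constant blocks, and its norm is
$|W\cap(W')^\perp|/|(W')^\perp|$.
This is at most $1/p$ unless $(W')^\perp\subseteq W$.
\end{proof}

Call a nonempty set $T\subseteq\Gamma$ \emph{flat} if every homogeneous
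polynomial over $\F$ of degree at most $3$ that vanishes on $T$ also vanishes on
$\spn(T)$.

\begin{lemma} \label{lem:decompose}
For every $\eta>0$ there are $J_0$ and $p_2$, depending only on $\eta$, such that
the following holds when $p\ge p_2$.
Every $T\subseteq\Gamma$ can be partitioned into a set $T_0$ with
$\en(T_0)\le\eta|T|^3$ and at most $J_0$ flat sets.
\end{lemma}
\begin{proof}
We remove flat sets one at a time.
Suppose the remainder $S$ has $\en(S)>\eta|T|^3$.
Then $|S|\ge\eta^{1/3}|T|$ and $\en(S)\ge\eta|S|^3$.
The two theorems above give $S'\subseteq S$ with $|S'|\ge c|S|$ that has density
at least $1/C_1$ in a coset progression with $r\le C_2$.
All of these constants depend only on $\eta$.

The subgroup $V$ is an $\F$-subspace.
After choosing a basis of $V$, the progression is the injective image of a box
under an affine map over $\F$.
The box has sides of sizes $L_1,\ldots,L_r$, which are at most $p$ because the
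sums are distinct, and $\dim V$ further sides of size $p$.
Let $L=\lceil3C_1\rceil+1$ and $p_2=\max\{L,5\}$.
At most $C_2$ sides have size less than $L$.
Fixing the coordinates on those sides cuts the progression into at most
$L^{C_2}$ slices of equal size.
Take a slice containing the most points of $S'$, and let $S''$ be the set of
those points.
Then $S''$ has density at least $1/C_1$ in the slice, and
$|S''|\ge c\eta^{1/3}L^{-C_2}|T|$.

We claim that $S''$ is flat.
Let $P$ be homogeneous of degree at most $3$ and vanish on $S''$.
Composed with the affine parametrization of the slice, $P$ vanishes on a
fraction at least $1/C_1>3/L$ of a box whose sides have size at least $L$.
The composition is therefore the zero polynomial.
So $P$ vanishes on an affine subspace $U\supseteq S''$.
By homogeneity, it vanishes on all nonzero dilates of $U$.
These cover a fraction at least $1-1/p>3/p$ of $\spn(U)$, and Schwartz--Zippel
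shows that $P$ vanishes on all of $\spn(U)$.
This proves the claim.

Each step removes at least a fixed fraction of $|T|$ points, so the number of
steps is bounded in terms of $\eta$.
\end{proof}

\begin{lemma} \label{lem:rigid}
Let $W,W'\subseteq\Omega'$ be subspaces with $(W')^\perp\subseteq W$, and suppose
that \eqref{eq:algebra} holds on $W$.
Then $W=X(C_\P)$ and $W'=X(C_\P)^\perp$ for some partition $\P$.
\end{lemma}
\begin{proof}
Let $E_{ab}:\Gamma\to\Gamma$ be the map that places $z_b$ in slot $a$ and zeros
in the other slots.
For $i\in\{1,2,3\}$ and $l\in\{4,5\}$, put $S_{il}=E_{il}+E_{li}$.
Polarizing the quadratic form $\langle z_i,z_l\rangle$ gives the bilinear form
$\langle S_{il}z,\tilde z\rangle$.
The quadratic form vanishes on both $W$ and $W'$, so
\begin{equation} \label{eq:swap}
S_{il}W\subseteq W^\perp\subseteq W',\qquad
S_{il}W'\subseteq(W')^\perp\subseteq W .
\end{equation}
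Thus $W$ and $W'$ are invariant under products of two such maps.
These products include $S_{il}S_{jl}=E_{ij}$ for distinct $i,j\in\{1,2,3\}$, and
$S_{il}S_{il'}=E_{ll'}$ for distinct $l,l'\in\{4,5\}$.
Both spaces are then also invariant under each projection $E_{aa}$, which is a
product $E_{ab}E_{ba}$ of two of these maps.
It follows that $W=C^3\times Q^2$ and $W'=(Q')^3\times(C')^2$ for subspaces
$C,Q,C',Q'$ of $\F^M$.

Reading \eqref{eq:swap} slot by slot gives
\[
Q\subseteq C^\perp\subseteq Q'\subseteq Q
\qquad\text{and}\qquad
Q^\perp\subseteq C'\subseteq C .
\]
Hence $Q=Q'=C^\perp$ and $C'=C$.
That is, $W=X(C)$ and $W'=X(C)^\perp$.

On $W$, the vector $z_4$ ranges over $C^\perp$ independently of $z_1,z_2\in C$.
So \eqref{eq:algebra} says that $C$ contains $\one$ and is closed under entrywise
products.
Let $\P$ be the partition in which two coordinates share a block if no vector of
$C$ separates them.
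Clearly $C\subseteq C_\P$.
For any two distinct blocks, a combination of $\one$ and a separating vector
equals $1$ on the first block and $0$ on the second.
Products of such vectors give the indicator of each block, so $C=C_\P$.
\end{proof}

\begin{lemma} \label{lem:test}
Let $\P$ be a partition with exactly $K$ blocks.
If $\P$ is the partition of an assignment with profile $\pi$, then every triple
in $C_\P^3$ passes.
Otherwise, at most a $3/p$ fraction of these triples pass.
\end{lemma}
\begin{proof}
For each $i\in\{1,2,3\}$ and each block, introduce a variable for the value of
$z_i$ on that block.
The difference of the two sides of \eqref{eq:test} becomes an integer polynomial
$P_\tau$ of degree at most $3$.

If $\P$ is the partition of an assignment, then its blocks are indexed by the
colors.
The coefficients of the polynomials $P_\tau$ are then exactly the differences
between the profile of that assignment and $\pi$.
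This proves the first statement, and shows that some $P_\tau$ is nonzero if the
profile is not $\pi$.

If $\P$ is not the partition of any assignment, then some block contains no
color, because there are as many blocks as colors.
For the constant array $\tau$, the coefficient of this block in $P_\tau$ is its
size, so again $P_\tau\ne0$.

For a uniform triple in $C_\P^3$, the variables are independent and uniform in
$\{0,\ldots,p-1\}$.
Schwartz--Zippel over the rationals completes the proof.
\end{proof}

We can now prove Theorem~\ref{thm:fourier}.
Since $\bar F$ is an average of the $F_\lambda$, it suffices to bound
$\|F_{T,T'}\|$.
Choose $\eta$ with $(\eta\Lambda^6)^{1/8}=\eps/3$.
Apply Lemma~\ref{lem:decompose} to $T$ and $T'$, obtaining remainders $T_0,T_0'$
and flat pieces.
We have $|T||T'|\le\Lambda^2|\Gamma|$, and $F$ is symmetric, so
Lemma~\ref{lem:norms} gives
\[
\|F_{T_0,T'}\|\le\eps/3\qquad\text{and}\qquad\|F_{T,T_0'}\|\le\eps/3 .
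\]

We claim that all flat pieces $U\subseteq T$ and $U'\subseteq T'$ satisfy
\begin{equation} \label{eq:pieces}
\|F_{U,U'}\|^2\le3\Lambda/p .
\end{equation}
Let $W=\spn(U)$ and $W'=\spn(U')$.
If $(W')^\perp\not\subseteq W$, the claim follows from Lemma~\ref{lem:norms}.
So assume $(W')^\perp\subseteq W$.
The equations that define $\Omega'$, and those in \eqref{eq:algebra}, are
homogeneous of degree at most $3$.
By flatness, $W$ and $W'$ lie in $\Omega'$ and \eqref{eq:algebra} holds on $W$.
Lemma~\ref{lem:rigid} gives $W=X(C_\P)$ and $W'=X(C_\P)^\perp$.
There are four cases.
\begin{itemize}
\item If $\P$ has fewer than $K$ blocks, then $|U|\le k_0/p$ by \eqref{eq:sizes}.
\item If $\P$ has more than $K$ blocks, then $|U'|\le k_1/p$ by \eqref{eq:sizes}.
\item If $\P$ has $K$ blocks but does not come from an assignment with profile
$\pi$, then $|U|\le|W\cap\Omega|\le3k_0/p$ by Lemma~\ref{lem:test}.
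\item Otherwise $W=X$ and $W'=X'$, because at most one assignment has profile
$\pi$.
Then $T$ meets $X$ and $T'$ meets $X'$, which the hypothesis excludes.
\end{itemize}
In the first three cases $|U||U'|\le3\Lambda|\Gamma|/p$, and
Lemma~\ref{lem:norms} gives \eqref{eq:pieces}.

Summing over pairs of pieces,
\[
\|F_{T,T'}\|\ \le\ \frac{2\eps}3+J_0^2\sqrt{3\Lambda/p}.
\]
Since $J_0$ depends only on $\Lambda$ and $\eps$, this is at most $\eps$ for all
large enough $p$. \qed

\subsection{Proof of Theorem~\ref{thm:rip}}
\label{subsec:proof-rip}

By Lemma~\ref{lem:test} and the definitions, $X\subseteq\Omega$ and
$X'\subseteq\Omega'$.
Every entry of $B$ between $X\times[D]$ and $X'$ therefore equals $2/k$.
If $y\ne0$, then $y^\top By=k=\|y\|_2^2$, so $A_0y=0$.
Since $\one^\top y=k$, we also get $Ay=h$.

\noindent {\bf The estimate \eqref{eq:spike}.}
Let $\eps_0=\eps/4$ and $\Lambda=2t/\eps_0^2$.
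Take $p_1=\max\{p_0(\Lambda,\eps_0),4t\}$; the second term ensures $d\ge tk$.
Let $u$ be $tk$-sparse, with left part $v$ and right part $v'$.
Define $f\in\R^\Gamma$ by $f(z)=D^{-1/2}\sum_{b}v(z,b)$.
Writing subscripts for restrictions, we have
\[
\tfrac12\,u^\top Bu
\ =\ f_\Omega^\top\bar Fv'_{\Omega'}
\ =\ f_X^\top\bar Fv'_{X'}
+f_{\Omega\setminus X}^\top\bar Fv'_{\Omega'}
+f_X^\top\bar Fv'_{\Omega'\setminus X'} .
\]
The first term on the right equals $(2/k)\alpha(u)\alpha'(u)$.

Let $s_z$ be the number of nonzero entries among $v(z,1),\ldots,v(z,D)$.
By Cauchy--Schwarz,
\[
f(z)^2\le\frac{s_z}{D}\sum_bv(z,b)^2 .
\]
In particular $\|f\|_2\le\|v\|_2$.
The part of $f$ on which $s_z\le\eps_0^2D$ has norm at most $\eps_0\|v\|_2$.
The rest of $f$ is supported on at most $tk/(\eps_0^2D)=\Lambda k_0$ points.
Also, $v'$ is supported on at most $tk\le\Lambda k_1$ points.

Apply $\|\bar F\|\le1$ to the first part of $f$ and Theorem~\ref{thm:fourier} to
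the second.
This bounds each of the last two terms above by $2\eps_0\|v\|_2\|v'\|_2$ in
magnitude.
The total error in $u^\top Bu$ is at most
$8\eps_0\|v\|_2\|v'\|_2\le\eps\|u\|_2^2$, which proves \eqref{eq:spike}.

\medskip
Write $\alpha=\alpha(u)$, $\alpha'=\alpha'(u)$ and $\sigma=\sigma_t$.
By \eqref{eq:instance} and \eqref{eq:spike}, it remains to show that
\[
G(u):=\|u\|_2^2-\frac{4\alpha\alpha'}k+\frac{(\one^\top u)^2}{tk}
\]
lies between $(1-\sigma)\|u\|_2^2$ and $2\|u\|_2^2$.
Fix a set $S\supseteq\supp(u)$ of size exactly $tk$.

\noindent {\bf The upper bound.}
Let $\bar u$ be the mean of $u$ on $S$, and let
$V=\sum_{i\in S}(u_i-\bar u)^2$.
Then
\[
G(u)=2\|u\|_2^2-V-\frac{4\alpha\alpha'}k .
\]
There is nothing to prove if $\alpha\alpha'\ge0$.
Otherwise, $S$ meets $X\times[D]$ and $X'$ in nonempty sets, of sizes $s$ and
$s'$ with $s+s'\le k$.
The means $\theta=\alpha/s$ and $\theta'=\alpha'/s'$ have opposite signs, so
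\[
V\ \ge\ s(\theta-\bar u)^2+s'(\theta'-\bar u)^2
\ \ge\ \frac{ss'}{s+s'}(\theta-\theta')^2
\ \ge\ \frac{4ss'|\theta\theta'|}{k}
\ =\ -\frac{4\alpha\alpha'}k .
\]
Hence $G(u)\le2\|u\|_2^2$.

\noindent {\bf The lower bound.}
Let $j=|S\cap\supp(y)|\le k$.
If $j=0$, then $G(u)\ge\|u\|_2^2$.
Otherwise put $a=\alpha+\alpha'$, $b=\one^\top u-a$ and $\rho=t(1+\sigma)$.
Note that $\rho\ge2$, and that $\sigma\rho=\rho-1$ because $t\sigma^2=t-1$.
Then
\begin{align*}
\sigma\|u\|_2^2+\frac{(a+b)^2}{tk}
&\ge\frac{\sigma a^2}{j}+\frac{\sigma b^2}{tk-j}+\frac{(a+b)^2}{tk}
&&\text{(Cauchy--Schwarz on each part of $S$)}\\
&\ge\frac{\sigma a^2}{j}+\frac{\sigma a^2}{\rho k-j}
&&\text{(minimizing over $b$)}\\
&=\frac{\sigma\rho k\,a^2}{j(\rho k-j)}
\ \ge\ \frac{\sigma\rho\,a^2}{(\rho-1)k}
&&\text{(since $j\le k\le\rho k/2$)}\\
&=\frac{a^2}k\ \ge\ \frac{4\alpha\alpha'}k .
\end{align*}
Rearranging gives $G(u)\ge(1-\sigma)\|u\|_2^2$, and \eqref{eq:rip} follows. \qed

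\subsubsection*{References}
{\def\section*#1{}\small
}

\end{document}
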